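\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\eL}{e_{\mathrm{loss}}}
\newcommand{\wD}{w_{\mathrm{DP}}}
\newcommand{\bD}{b_{\mathrm{DP}}}

\title[No loss function removes a spike]{No loss function removes a spike: the optimal error of regularized classifiers in high-dimension, low-sample-size settings}
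\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we ask whether the failure of the support vector machine (SVM) under a spiked model can be repaired by changing its loss function. We allow every loss that is symmetric within each class, combined with any increasing penalty on the Euclidean norm. The loss need not be convex or additive, and an oracle may choose it from the data and the true parameters. We first show that no such choice is consistent when the sample size $N$ is fixed and the dimension $d$ diverges. For Gaussian populations with $N\to\infty$ and $N/d\to0$, we then determine the exact asymptotic error of the best choice. The maximal data piling rule with a corrected intercept attains it. With unit noise and spikes orthogonal to the mean difference, some loss is consistent if and only if the squared distance between the means dominates $d/N^{3/2}+\sqrt{d/N}$. Hence, for $N^2=o(d)$, there are signal strengths at which every loss is asymptotically no better than random guessing, while an explicit linear rule is consistent. The proofs compare a classifier with those obtained by permuting its fitted values.
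\end{abstract}

\maketitle

\section{Introduction}

In high-dimension, low-sample-size (HDLSS) data, a few common factors often account for a fixed share of the total variance. The covariance matrix then has a few dominant eigenvalues, called spikes. We study how much of their effect a regularized linear classifier can remove.

Consider two $d$-variate populations $\pi_1,\pi_2$ with means $\mu_i$ and covariance matrices $\Sigma_i$. We observe independent vectors $x_{ij}$, $j=1,\dots,n_i$, from $\pi_i$, and collect them as the rows of an $N\times d$ matrix $X$, where $N=n_1+n_2$. A linear rule $(w,b)$ assigns a new observation $x_0$ to $\pi_1$ when $w^Tx_0+b\ge0$. We write $e(w,b)=e(1)+e(2)$ for the sum of its two misclassification rates given $X$, so that random guessing has $e=1$. A rule is consistent if $e(w,b)\to0$ in probability.

Without spikes, HDLSS data have the deterministic geometry found by \citet{hall}, from which \citet{nya} derived a consistent bias-corrected SVM (BC-SVM). \citet{nak} showed that spikes make the limiting geometry random, and that both the hard-margin SVM and the BC-SVM are then inconsistent for fixed $N$. That paper proposed a spike-corrected SVM (SC-SVM), which first projects out estimated spikes, and left the soft-margin SVM open.

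\subsection{The choice of the loss and its limitation}

Is the hinge loss responsible for this failure? To include every competing loss, we consider global minimizers of
\begin{equation}\label{eq:crit}
L(Xw+b\one)+R(\|w\|),\qquad (w,b)\in\R^d\times\R .
\end{equation}
Here $R$ is real-valued and strictly increasing, the minimum is finite, and $L:\R^N\to(-\infty,\infty]$ is unchanged when coordinates belonging to the same class are permuted. Nothing else is required. In particular, $L$ and $R$ may depend on $X$, $\mu_i$ and $\Sigma_i$. Examples are the hard- and soft-margin SVMs, penalized logistic regression, ridge discriminant analysis, the ramp and $0$--$1$ losses, and ranking losses, with any class weights and tuning parameters. We also allow the intercept to be replaced afterwards by any value. Let $\eL$ be the infimum of $e(w,b)$ over all these choices.

The closest results concern smaller families. \citet{mai} showed that the square loss is optimal among smooth convex losses for Gaussian mixtures with $N\asymp d$ and bounded eigenvalues. \citet{taheri} gave limits for convex losses with isotropic features. With spikes, \citet{shamir} and \citet{zhou} related the hard-margin SVM to the squared hinge loss. \citet{tsigler} bounded the signal-to-noise ratio of ridge regression and minimum-norm interpolation up to constants, and we claim no novelty for orders of magnitude under the square loss.

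Other rules can remove spikes. \citet{ay} used a data transformation. \citet{chang} and \citet{kim} obtained perfect classification for fixed $N$ from rules that include a projected discriminant with a negative ridge parameter. In a stylized spike model, \citet{ranade} found that useful predictors in the span of the data can need a large norm and a large training error. These results leave open whether a suitably designed loss could imitate such rules. We know of no earlier answer.

\subsection{Contributions of this paper}

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For fixed $N$, we show that $\eL$ is bounded away from zero in probability (Theorem~\ref{thm:fixed}). The populations may be non-Gaussian and may have different spikes.

\item In the Gaussian spiked model with $N\to\infty$ and $N/d\to0$, we prove that
\[
\eL=2\Phi(-\rho/2)+o_P(1),\qquad
\rho=\|\nu\|+\frac{\Delta_*/\tau}{\sqrt{\|u\|^2/N^2+(n_1^{-1}+n_2^{-1})/(d-m)}}
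\]
(Theorem~\ref{thm:main}). Here $\nu$ and $u$ are the population and sample mean differences in the $m$ standardized spiked coordinates. The quantities $\Delta_*$ and $\tau$ are the squared mean difference and the total variance in the other coordinates. The maximal data piling direction of \citet{ahn} attains this error.

\item When the spikes are orthogonal to the mean difference, we give conditions under which the SVM already has this optimal direction. The SC-SVM without sample splitting then has exactly the same direction (Proposition~\ref{prop:svm}).

\item For $N^2=o(d)$, we give a linear rule whose consistency threshold is smaller than that of the best loss by a factor of order $\sqrt d/N$ (Proposition~\ref{prop:out}).
\end{enumerate}

Section~\ref{sec:not} fixes the setting. Section~\ref{sec:min} replaces the choice of a loss by a geometric condition, and Section~\ref{sec:fixed} applies it for fixed $N$. Sections~\ref{sec:rearr} and~\ref{sec:main} treat growing $N$. Section~\ref{sec:comp} compares particular classifiers, and Section~\ref{sec:concl} concludes. The Gaussian comparison that we need is in Appendix~\ref{app}.

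\section{Notation and assumptions}\label{sec:not}

\subsection{Notation}

Put $\mu=\mu_1-\mu_2$, $\hat\mu=\bar x_1-\bar x_2$ and $k=1/n_1+1/n_2$. We sometimes write $p$ or $q$ for a double index $(i,j)$. Let $\cP$ be the group of $N\times N$ permutation matrices that preserve each class. Let $V\subset\R^N$ be the $(N-2)$-dimensional space of vectors that sum to zero on each class, and let $J$ be the orthogonal projection onto $V$. The standard normal distribution function is $\Phi$, and $C$ denotes positive constants. All limits are taken as $d\to\infty$.

\subsection{Assumptions}

For fixed sample sizes we use the model of \citet{nak},
\[
x_{ij}=\mu_i+\sum_{l=1}^{m_i}\sqrt{\lambda_{il}}\,z_{ijl}h_{il}+\xi_{ij}.
\]
Here $(\lambda_{il},h_{il})$ are the leading eigenpairs of $\Sigma_i$, the $z_{ijl}$ are standardized scores, and the non-spiked part $\xi_{ij}$ has mean zero and covariance $\Sigma_{i*}$. Let $\theta=\tr(\Sigma_1+\Sigma_2)/2$.

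\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item The integers $n_i,m_i\ge1$ are fixed, and $\|\mu\|^2=O(\theta)$.
\item We have $\lambda_{il}/\theta\to c_{il}>0$, $\tr(\Sigma_{i*}^2)/\theta^2\to0$, and $\|\xi_{ij}\|^2/\theta\to c_{i0}>0$ in probability.
\item The law of $(z_{ijl})_{l\le m_i}$ does not depend on $d$ and has a positive density on $\R^{m_i}$.
\end{enumerate}

For growing sample sizes we use the Gaussian spiked model.

\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item The populations are $N_d(\mu_i,\Sigma)$ with
\[
\Sigma=H\Lambda H^T+\tau\omega^2(I-HH^T),\qquad \omega^2=1/(d-m).
\]
Here $m\ge1$ is fixed, $H^TH=I_m$, and $\Lambda$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_m$.
\item We have $N\to\infty$, $N/d\to0$, $n_1\asymp n_2$ and $N\lambda_m/\tau\to\infty$.
\item Write $\mu=H\Lambda^{1/2}\nu+\mu_*$ with $H^T\mu_*=0$, and put $\Delta_*=\|\mu_*\|^2$. Then $\|\nu\|=O(1)$ and $\Delta_*=O(\tau)$.
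\end{enumerate}

Condition (G2) includes spikes of the order of the trace, and also much weaker ones. Under (G1) we define
\begin{equation}\label{eq:rho}
u=\Lambda^{-1/2}H^T\hat\mu\sim N_m(\nu,kI),\qquad
s^2=\frac{\|u\|^2}{N^2}+k\omega^2,\qquad
\rho=\|\nu\|+\frac{\Delta_*}{\tau s}.
\end{equation}

\section{Minimal weight vectors}\label{sec:min}

\begin{definition}
A vector $w\in\R^d$ is \emph{minimal} if $\|w\|\le\|w'\|$ whenever $Xw'-\Pi Xw\in\R\one$ for some $\Pi\in\cP$. The set of minimal vectors is denoted by $\cW$.
\end{definition}

\begin{lemma}\label{lem:min}
A vector belongs to $\cW$ if and only if it is the weight vector of a minimizer of some criterion \eqref{eq:crit}. Every $w\in\cW$ has the form $X^Ta$ with $\one^Ta=0$.
\end{lemma}

\begin{proof}
Let $(w,b)$ be a minimizer and let $Xw'=\Pi Xw+t\one$. Then $(w',b-t)$ has the same loss, so $\|w\|\le\|w'\|$. Conversely, for $w\in\cW$, take $L=0$ on $\{\Pi Xw:\Pi\in\cP\}$ and $L=\infty$ elsewhere. Finally, projecting $w$ onto the span of the differences $x_p-x_q$ changes $Xw$ only by a multiple of $\one$. A minimal vector therefore lies in this span.
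\end{proof}

Thus $\eL=\inf\{e(w,b):w\in\cW,\ b\in\R\}$. The set $\cW$ is closed under multiplication by real numbers and is unaffected by a translation of the data. By the same proof, it also contains every shortest minimizer of $L$, with or without a constraint $\|w\|\le r$. This covers distance weighted discrimination.

The maximal data piling vector $\wD$ is the projection of $\hat\mu$ onto the null space of $JX$. Its fitted values are constant on each class and it lies in the span of the differences. Hence $\wD\in\cW$.

\section{Inconsistency of every loss for fixed sample sizes}\label{sec:fixed}

\begin{theorem}\label{thm:fixed}
Assume \textup{(F1)} to \textup{(F3)}. For every $\delta>0$ there is $\eta>0$ such that
\[
\liminf_{d\to\infty}P(\eL\ge\eta)\ge1-\delta .
\]
\end{theorem}

\begin{proof}
The assertion is equivalent to $P(\eL<\eta_d)\to0$ for every sequence $\eta_d\to0$, so we may pass to subsequences. Rescale to $\theta=1$ and put the origin at $(\mu_1+\mu_2)/2$.

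\textit{Step 1.} We recover the limiting configuration of \citet{nak}. Along a subsequence, the Gram matrix of $\mu$ and the $h_{il}$ converges to that of some vectors $\tilde\mu,\tilde h_{il}\in\R^{1+m_1+m_2}$. Let $U$ have the rows
\[
\tilde u_{ij}=(-1)^{i-1}\tilde\mu/2+\sum_l\sqrt{c_{il}}\,z_{ijl}\tilde h_{il},
\]
and let $D$ be diagonal with entry $c_{i0}$ at $(i,j)$. Since $\|\Sigma_{i*}\|\to0$, the projection of $\xi_p$ onto the span of $\mu$ and the $h_{il}$ tends to zero in $L^2$. For $p\ne q$ we have $E(\xi_p^T\xi_q)^2\le\max_i\tr(\Sigma_{i*}^2)\to0$. Therefore, jointly in distribution,
\[
G=XX^T\to G^*=UU^T+D\succ O,\qquad
T=(x_p^Th_{il})\to T^*=(\tilde u_p^T\tilde h_{il}),
\]
where the rows of $T$ are indexed by $p$ and its columns by $(i,l)$.

\textit{Step 2.} When $G\succ O$, the vector $X^Ta$ is minimal exactly when
\begin{equation}\label{eq:gram}
a^TGa\le\min_t\,(\Pi Ga-t\one)^TG^{-1}(\Pi Ga-t\one)\quad\text{for all }\Pi\in\cP .
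\end{equation}
Let $\Psi(G,T)$ be the minimum of $\|T^Ta\|$ over unit vectors $a\perp\one$ satisfying \eqref{eq:gram}. Data piling shows that such vectors exist. Both sides of \eqref{eq:gram} are continuous in $(a,G)$, so $\Psi$ is lower semicontinuous by compactness.

We claim that $\Psi(G^*,T^*)>0$ almost surely. Use the data matrix $X^*=[U,D^{1/2}]$, and suppose that $w=(U^Ta,D^{1/2}a)$ is minimal, with $a\perp\one$, $a\neq0$ and $T^{*T}a=0$. Then $U^Ta$ is orthogonal to every $\tilde h_{il}$, so $UU^Ta$ is constant on each class. For $\Pi\in\cP$, the vector
\[
w'=(U^Ta,\ D^{1/2}\Pi a)
\]
therefore satisfies $X^*w'=\Pi X^*w$ and $\|w'\|=\|w\|$. By minimality, $w'$ is the shortest vector with these fitted values, so it belongs to the row space of $X^*$. Its second block forces $w'=X^{*T}\Pi a$. Hence $U^T\Pi a=U^Ta$.

Taking transpositions gives $(a_p-a_q)(\tilde u_p-\tilde u_q)=0$ within each class. The $\tilde u_p$ are almost surely distinct, so $a$ is constant on each class. Thus $U^Ta$ is a nonzero multiple of the difference between the class averages of the $\tilde u_p$. By (F3), this difference is almost surely not orthogonal to $\tilde h_{11}$. This proves the claim.

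\textit{Step 3.} Normalize each nonzero $w=X^Ta\in\cW$ by $\|a\|=1$, and put $v_i=(\sqrt{\lambda_{il}}\,h_{il}^Tw)_l$. By Steps 1 and 2 and the Portmanteau theorem, there is $C$ such that the following holds with probability at least $1-\delta$ for large $d$: every such $w$ has $\|w\|\le C$ and $\max_i\|v_i\|\ge1/C$.

Suppose $\|v_1\|\ge1/C$, the other case being symmetric. If $e(2)\le1/2$, Chebyshev's inequality bounds $w^T\mu_2+b$ above by a constant. Then $w^T\mu_1+b\le C'$ for a constant $C'$. For a new observation from $\pi_1$ with scores $z_0$, we obtain
\[
e(1)\ge\inf_{\|v\|\ge1/C}P(v^Tz_0<-C'-1)-C^2\|\Sigma_{1*}\| .
\]
The infimum is positive by (F3), and the last term tends to zero. Since $e(0,b)=1$, the proof is complete.
\end{proof}

\section{Asymptotic behaviour of rearranged fitted values}\label{sec:rearr}

From now on we assume (G1) to (G3). We rescale to $\tau=1$ in this section and in all proofs, and put $\eps=N\omega^2\to0$. The factors $o_P(1)$ and $O_P(1)$ below are uniform: they do not depend on the vectors $w$, $g$ or $\vt'$ in the statements. This uniformity is what allows the loss to depend on the data.

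\subsection{A rearrangement norm}

Let $h$ be a standard Gaussian vector in $V$, and define
\[
S(g)=E\max_{\Pi\in\cP}h^T\Pi g,\qquad g\in V .
\]
This is a $\cP$-invariant seminorm with $S(g)\le\sqrt N\|g\|$. Sort $g$ decreasingly within each class, and let $t_{ij}\ge0$ be the gap between its $j$th and $(j+1)$th entries in class $i$. The sorted vector equals
\begin{equation}\label{eq:layer}
\sum_{i=1}^2\sum_{j=1}^{n_i-1}t_{ij}\phi_{ij},
\end{equation}
where $\phi_{ij}$ is $J$ applied to the indicator of the first $j$ places of class $i$. Put $\ell_{ij}=\min(j,n_i-j)$, so that $\|\phi_{ij}\|^2\le\ell_{ij}$, and put $B(g)=\sum t_{ij}\ell_{ij}^{2/3}$.

\begin{lemma}\label{lem:S}
Uniformly in $g\in V$,
\[
\max_{\Pi\in\cP}h^T\Pi g=\{1+o_P(1)\}S(g),\qquad
\|g\|\le\frac{CS(g)}{\sqrt{\log N}},\qquad
B(g)^2=o(1)\|g\|S(g).
\]
\end{lemma}

\begin{proof}
Let $M_{ij}=\max_\Pi h^T\Pi\phi_{ij}$. The rearrangement inequality gives $\max_\Pi h^T\Pi g=\sum t_{ij}M_{ij}$. The mean of $M_{ij}$ is the expected sum of the largest $\ell_{ij}$ of $n_i$ independent standard normal variables. Taking maxima in $\ell_{ij}$ disjoint blocks of size $\lfloor n_i/\ell_{ij}\rfloor\ge2$ yields
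\begin{equation}\label{eq:M}
EM_{ij}\ge C^{-1}\ell_{ij}\sqrt{1+\log(n_i/\ell_{ij})}.
\end{equation}
As a function of $h$, $M_{ij}$ is $\sqrt{\ell_{ij}}$-Lipschitz. Gaussian concentration gives
\[
P(|M_{ij}-EM_{ij}|>\delta EM_{ij})\le2\exp[-\delta^2\ell_{ij}\{1+\log(n_i/\ell_{ij})\}/C].
\]
The sum over $(i,j)$ tends to zero by dominated convergence. This proves the first assertion. The second follows from $\|g\|\le\sum t_{ij}\sqrt{\ell_{ij}}$ and \eqref{eq:M}, because $\ell\{1+\log(n_i/\ell)\}\ge\log n_i$ for $1\le\ell\le n_i$.

The contribution of class $i$ to $B(g)$ is $\int\ell(t)^{2/3}dt$, where
\[
\ell(t)=\min(\#\{j:g_{ij}>t\},\#\{j:g_{ij}\le t\})\le\|g\|^2/t^2 .
\]
Also $\int\ell(t)\,dt\le CS(g)$ by \eqref{eq:M}. H\"older's inequality on $|t|\le t_0$ and the last display on $|t|>t_0$ give
\[
B(g)\le Ct_0^{1/3}S(g)^{2/3}+C\|g\|^{4/3}t_0^{-1/3}.
\]
For $g\neq0$ take $t_0=\|g\|^2/S(g)$. Then $B(g)^2\le C\|g\|^{4/3}S(g)^{2/3}$, and the third assertion follows from the second.
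\end{proof}

\subsection{Two bounds for the norm}

Write $\hat\mu_*=(I-HH^T)\hat\mu=\mu_*+\bar\xi$ and $\gamma=\|\hat\mu_*\|^2$. Then
\begin{equation}\label{eq:gamma}
\|\bar\xi\|^2=k\{1+O_P(\omega)\},\quad
\mu_*^T\bar\xi=O_P(\omega\sqrt{k\Delta_*}),\quad
\gamma=(\Delta_*+k)\{1+o_P(1)\}.
\end{equation}
We decompose a weight vector orthogonally as
\[
w=H\Lambda^{-1/2}v+\beta\hat\mu_*/\sqrt\gamma+w_\perp,
\]
and call $\vt=(v,\omega\beta)\in\R^{m+1}$ its \emph{head}. We identify $w_\perp$ with its $d-m-1$ orthonormal coordinates. Put
\begin{align*}
\sigma^2&=w^T\Sigma w=\|\vt\|^2+\omega^2\|w_\perp\|^2,\\
F&=w^T\hat\mu=u^Tv+\sqrt\gamma\,\beta,\\
g&=JXw=Y\vt+\omega\Gamma w_\perp ,
\end{align*}
where the last line defines the matrices $Y$ and $\Gamma$. Since $JX$ is independent of the sample means, the $d$ columns of $[Y,\Gamma]$ are independent standard Gaussian vectors in $V$, conditionally on those means. We condition on them whenever we use this fact.

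The pair $(F,g)$ determines $Xw$ up to a multiple of $\one$. Hence $w$ is minimal if and only if no shorter vector has the pair $(F,\Pi g)$ for some $\Pi\in\cP$. Define the quadratic form
\[
Q(\vt)=\beta^2+N\|\vt\|^2=N\|v\|^2+(1+\eps)\beta^2 .
\]
The next lemma applies Gordon's inequality to all predictors at once, a technique used by \citet{zhou} for generalization bounds.

\begin{lemma}\label{lem:low}
Uniformly in $w\in\R^d$, we have $\eps\|g\|^2=O_P(N\sigma^2)$ and
\[
\|w\|^2\ge(1+\eps)\|g\|^2+Q(\vt)-2\sigma S(g)-o_P(1)\{S(g)^2/N+N\sigma^2\}.
\]
\end{lemma}

\begin{proof}
Let $x=(\vt,\omega w_\perp)$, so that $\|x\|=\sigma$ and $g=[Y,\Gamma]x$. The first assertion follows from $\|[Y,\Gamma]\|=O_P(1/\omega)$. Fix $\delta>0$. We show that, with probability tending to one, every $w$ satisfies
\begin{equation}\label{eq:perp}
\|w_\perp\|^2\ge\|g\|^2-2\sigma S(g)+N\sigma^2-\delta\{S(g)^2/N+N\sigma^2\}.
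\end{equation}
By homogeneity, take $\sigma=1$. Regard $x$ and $g\in V$ as free variables, and let $\cS$ be the closed set of pairs with $\|x\|=1$ for which \eqref{eq:perp} holds with $\le$ in place of $\ge$. Let $\zeta$ be a standard Gaussian vector in $\R^d$, independent of $h$. By Lemma~\ref{lem:gordon}, it suffices to show that, with probability tending to one, no pair in $\cS$ satisfies $\|g-h\|\le\zeta^Tx$.

Split $\zeta=(\zeta_1,\zeta_2)$ in the same way as $x$. Since $\omega\|w_\perp\|\le1$,
\[
\zeta^Tx\le\|w_\perp\|+A,\qquad A=\|\zeta_1\|+\bigl|\|\zeta_2\|-1/\omega\bigr|=O_P(1).
\]
Thus $\|g-h\|\le\zeta^Tx$ implies
\[
\|w_\perp\|^2\ge\|g-h\|^2-2A\|g-h\|
\ge\|g\|^2-2S(g)+N-o_P(1)\{S(g)+N\},
\]
by the first two assertions of Lemma~\ref{lem:S}. Since $S(g)\le S(g)^2/N+N$, this excludes every pair in $\cS$ with probability tending to one, and \eqref{eq:perp} follows.

Substitute $N\sigma^2=N\|\vt\|^2+\eps\|w_\perp\|^2$ in the third term of \eqref{eq:perp}, move the last summand to the left and divide by $1-\eps$. The lemma follows from $(1-\eps)^{-1}\ge1+\eps$ and $\|w\|^2\ge\beta^2+\|w_\perp\|^2$.
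\end{proof}

\begin{lemma}\label{lem:up}
Let $y\in\R^{m+1}$ be a unit vector depending only on the sample means. For $g\in V$, let $\hat g$ be the rearrangement of $g$ that is ordered like $Yy$ within each class. For every $g$ and every $\vt'\in\R^{m+1}$, there is $w'$ with head $\vt'$ and $JXw'=\hat g$ such that, uniformly,
\[
\|w'\|^2\le(1+\eps)\|g\|^2+Q(\vt')-2\hat g^TY\vt'
+o_P(1)\{S(g)^2/N+\eps\|g\|^2+N\|\vt'\|^2\}.
\]
Moreover, $\hat g^TYy=\{1+o_P(1)\}S(g)$ and $|\hat g^TY\vt'|=O_P(S(g)\|\vt'\|)$.
\end{lemma}

\begin{proof}
The last assertions follow from Lemma~\ref{lem:S}, applied to $Yy$ and to the columns of $Y$. Put $K=\omega^2\Gamma\Gamma^T$, viewed as an operator on $V$, and $r=\hat g-Y\vt'$. Choose $w'_\perp=\omega\Gamma^TK^{-1}r$. Then $JXw'=\hat g$ and
\begin{equation}\label{eq:wprime}
\|w'\|^2=v'^T\Lambda^{-1}v'+\beta'^2+r^TK^{-1}r .
\end{equation}
The first term is $o(N\|\vt'\|^2)$ by (G2).

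For a fixed unit vector $f\in V$, the inverse Wishart law gives $f^TK^{-1}f\sim\omega^{-2}/\chi^2_{d'}$ with $d'=d-m-N+2$. Let
\[
\kappa_0=1/(\omega^2d')=1+\eps\{1+o(1)\},\qquad W=K^{-1}-\kappa_0I .
\]
By polarization, $E|f^TWf'|^8\le C\omega^8\|f\|^8\|f'\|^8$ for fixed $f,f'\in V$.

Condition also on $Y$, which is independent of $W$, and relabel the observations so that $Yy$ is sorted. Then $\hat g$ is given by \eqref{eq:layer}, and
\[
E\sum_{p,q}\left|\frac{\phi_p^TW\phi_q}{\omega(\ell_p\ell_q)^{2/3}}\right|^8
\le C\sum_{p,q}(\ell_p\ell_q)^{-4/3}\le C .
\]
So $|\phi_p^TW\phi_q|\le O_P(\omega)(\ell_p\ell_q)^{2/3}$ simultaneously for all $p,q$. This remains true if we add the $m+1$ normalized columns of $Y$ to the family $\phi_p$, with $\ell_p=1$. Consequently
\[
|r^TWr|\le O_P(\omega)\{B(g)^2+N\|\vt'\|^2\}.
\]
This has the required order, because $B(g)^2=o(1)\|g\|S(g)$ and
$2\omega\|g\|S(g)\le S(g)^2/N+\eps\|g\|^2$. Finally, expand $\kappa_0\|r\|^2$, use $Y^TY=N\{I+o_P(1)\}$, and substitute in \eqref{eq:wprime}.
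\end{proof}

\subsection{The variance of a minimal vector}

Replacing $w$ by $-w$ if necessary, we take $F\ge0$. The minimizer $\bar\vt=(\bar v,\omega\bar\beta)$ of $Q$ subject to $u^Tv+\sqrt\gamma\beta=F$ is given by
\[
\bar v=\frac{t_Fu}{N},\qquad
\bar\beta=\frac{t_F\sqrt\gamma}{1+\eps},\qquad
t_F=\frac{F}{\|u\|^2/N+\gamma/(1+\eps)} .
\]
We can write $\bar\vt=\bar\sigma\bar y$, where the unit vector $\bar y$ depends only on the sample means. By \eqref{eq:gamma},
\begin{equation}\label{eq:sbar}
\bar\sigma\ge\{1-o_P(1)\}\frac{Fs}{\|u\|^2/N+\gamma}.
\end{equation}

\begin{proposition}\label{prop:var}
Uniformly over $w\in\cW$ with $F\ge0$,
\[
\sigma\ge\{1-o_P(1)\}\bar\sigma,\qquad S(g)=O_P(N\sigma).
\]
\end{proposition}

\begin{proof}
Write $S=S(g)$. Let $\vt'$ be any head with the same value of $F$ as $\vt$. The vector $w'$ of Lemma~\ref{lem:up} satisfies $\|w\|\le\|w'\|$. Also $Q(\vt')=Q(\bar\vt)+Q(\vt'-\bar\vt)$, and likewise for $\vt$. When we combine Lemmas~\ref{lem:low} and~\ref{lem:up}, the terms $(1+\eps)\|g\|^2$ cancel and we get
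\begin{equation}\label{eq:comp}
Q(\vt-\bar\vt)\le Q(\vt'-\bar\vt)+2\sigma S-2\hat g^TY\vt'
+o_P(1)\{S^2/N+N\sigma^2+N\|\vt'\|^2\}.
\end{equation}
We use this with two choices of $y$.

\textit{Step 1.} Since $m\ge1$, there is a unit head $y$ whose value of $F$ is zero. It satisfies $N\le Q(y)\le N+\|u\|^2/\gamma=O_P(N)$. With $\vt'=\bar\vt+Sy/Q(y)$, inequality \eqref{eq:comp} gives
\[
0\le-S^2/Q(y)+O_P(1)(\sigma+\bar\sigma)S+o_P(1)\{S^2/N+N(\sigma+\bar\sigma)^2\}.
\]
Hence $S=O_P(N(\sigma+\bar\sigma))$.

\textit{Step 2.} Take $y=\bar y$ and $\vt'=\bar\vt$. By Step 1, inequality \eqref{eq:comp} yields
\[
N\|\vt-\bar\vt\|^2\le2(\sigma-\bar\sigma)S+o_P(1)N(\sigma+\bar\sigma)^2 .
\]
If $\sigma\le\bar\sigma$, the first term on the right is nonpositive. Then $\|\vt-\bar\vt\|=o_P(\bar\sigma)$, and so $\sigma\ge\|\vt\|\ge\{1-o_P(1)\}\bar\sigma$. This proves the first assertion, and Step 1 gives the second.
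\end{proof}

\section{The optimal misclassification rate}\label{sec:main}

Let $\hat\tau$ be the average of the $N-2-m$ smallest nonzero eigenvalues of $JXX^TJ$, and put
\[
\bD=-\frac{\wD^T(\bar x_1+\bar x_2)}2+\frac{\hat\tau}2\Bigl(\frac1{n_1}-\frac1{n_2}\Bigr).
\]
The correction uses only the non-spiked trace, as does the modified bias term of \citet{nak}.

\begin{theorem}\label{thm:main}
Assume \textup{(G1)} to \textup{(G3)}, and let $\rho$ be given by \eqref{eq:rho}. Then
\[
\eL=2\Phi(-\rho/2)+o_P(1),\qquad e(\wD,\bD)=2\Phi(-\rho/2)+o_P(1).
\]
\end{theorem}

\begin{proof}
Since $\wD\in\cW$, it suffices to prove the lower bound for $\eL$ and the second equality. Note that $s=O_P(1/N)$ and $u-\nu=o_P(1)$.

\textit{Step 1: the lower bound.} If $N\Delta_*\to\infty$, then $\rho\to\infty$ in probability and there is nothing to prove. Passing to subsequences, we may assume $N\Delta_*=O(1)$.

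Let $w\in\cW\setminus\{0\}$ have $F\ge0$, and let $\mu_\perp$ be the component of $\mu_*$ orthogonal to $\hat\mu_*$. Then
\begin{equation}\label{eq:signal}
w^T\mu=v^T\nu+\beta\,\hat\mu_*^T\mu_*/\sqrt\gamma+w_\perp^T\mu_\perp .
\end{equation}
By minimality, $w_\perp$ is the shortest solution of $\omega\Gamma w_\perp=r$, where $r=g-Y\vt$. Hence $w_\perp^T\mu_\perp=r^Tf$ with $f=\omega K^{-1}\Gamma\mu_\perp$. The law of $f$ is rotation invariant in $V$, and $\|f\|=O_P(\omega\sqrt{N\Delta_*})=O_P(\omega)$. We may therefore write $f=\|f\|h/\|h\|$, and Lemma~\ref{lem:S} gives $|r^Tf|\le O_P(\omega/\sqrt N)S(r)$. By Proposition~\ref{prop:var},
\[
S(r)\le S(g)+\sqrt N\|Y\vt\|=O_P(N\sigma).
\]
Thus $w_\perp^T\mu_\perp=O_P(\sqrt\eps\,\sigma)=o_P(\sigma)$.

By \eqref{eq:gamma} and $\omega|\beta|\le\sigma$, replacing $\hat\mu_*^T\mu_*$ by $\Delta_*$ changes \eqref{eq:signal} by $o_P(\sigma)$. So does replacing $\nu$ by $u$. Put $\alpha=\Delta_*/\gamma$, which lies in $[0,1]$ with probability tending to one. Using $\sqrt\gamma\beta=F-u^Tv$, we obtain
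\[
w^T\mu=(1-\alpha)u^Tv+\alpha F+o_P(\sigma).
\]
Proposition~\ref{prop:var}, \eqref{eq:sbar} and $\|u\|\le Ns$ give
\[
0\le\alpha F\le\{1+o_P(1)\}\,\sigma\,(\alpha\|u\|+\Delta_*/s).
\]
Since $|u^Tv|\le\|u\|\sigma$, it follows that $|w^T\mu|/\sigma\le\{1+o_P(1)\}\rho+o_P(1)$, uniformly on $\cW\setminus\{0\}$. For Gaussian populations, $e(w,b)\ge2\Phi(-|w^T\mu|/(2\sigma))$ for every $b$. This proves the lower bound.

\textit{Step 2: the data piling vector.} We drop the restriction on $N\Delta_*$ and let $w=\wD$. Write $JX=Z\Lambda^{1/2}H^T+\Xi$ with $\Xi H=0$. The matrices $Z$ and $\Xi$ and the pair of sample means are independent. On $V$, the matrix $K_0=\Xi\Xi^T$ satisfies $\|K_0-I\|=O_P(\sqrt\eps)$. Also $\|\Xi x\|=O_P(\sqrt\eps\|x\|)$ for any $x$ determined by the sample means.

We have $w=\hat\mu+X^Ta$ for some $a\in V$. Hence $v=\Lambda(u+Z^Ta)$, and the non-spiked part of $w$ is $\hat\mu_*+\Xi^Ta$. The equation $JXw=0$ gives
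\[
a=-K_0^{-1}(Zv+\Xi\hat\mu_*),\qquad
(\Lambda^{-1}+Z^TK_0^{-1}Z)v=u-Z^TK_0^{-1}\Xi\hat\mu_* .
\]
The matrix multiplying $v$ is $N\{I+o_P(1)\}$. By the independence of $Z$, the last term is $O_P(\sqrt{\eps\gamma})$. With $s_1^2=\|u\|^2/N^2+\omega^2\gamma$, we get
\begin{equation}\label{eq:dp}
v=u/N+o_P(s_1),\qquad \|a\|=O_P(\sqrt Ns_1),\qquad \sigma=\{1+o_P(1)\}s_1 .
\end{equation}
The Cauchy--Schwarz inequality gives $a^T\Xi\mu_*=O_P(s_1\sqrt{\eps N\Delta_*})$ and $a^T\Xi\bar\xi=O_P(\sqrt\eps s_1)$. Together with \eqref{eq:gamma}, this yields
\begin{align}
w^T\mu&=u^T\nu/N+\Delta_*+o_P(s_1)(1+\sqrt{N\Delta_*}),\label{eq:dpsig}\\
w^T(\hat\mu-\mu)&=k+o_P(s_1).\label{eq:dpbias}
\end{align}

\textit{Step 3: the intercept.} The grand mean $\bar x$ is independent of $(\hat\mu,JX)$, so $w^T(\bar x-E\bar x)=O_P(\sigma/\sqrt N)$. Moreover,
\[
\frac{\bar x_1+\bar x_2}2-\frac{\mu_1+\mu_2}2=\bar x-E\bar x+\frac{n_2-n_1}{2N}(\hat\mu-\mu).
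\]
By \eqref{eq:dpbias}, the inner product of this vector with $w$ is $(1/n_1-1/n_2)/2+o_P(\sigma)$.

Since $JXX^TJ=K_0+Z\Lambda Z^T$, eigenvalue interlacing gives
\[
(N-2-m)|\hat\tau-1|\le|\tr(K_0-I)|+m\|K_0-I\|=O_P(\sqrt\eps).
\]
Hence $\bD=-w^T(\mu_1+\mu_2)/2+o_P(\sigma)$, and
$e(\wD,\bD)=2\Phi(-w^T\mu/(2\sigma))+o_P(1)$.

\textit{Step 4: identification of the limit.} We have $\Delta_*\le s\rho$, $\omega^2/s=O(\sqrt\eps)$ and $N^2s^2=\|u\|^2+O(\eps)$. Therefore
\[
s_1^2=s^2\{1+o_P(1+\rho)\},\qquad N\Delta_*=O_P(\rho),\qquad \frac{u^T\nu}{Ns}=\|\nu\|+o_P(1).
\]
Fix a large $M$. On $\{\rho\le M\}$, \eqref{eq:dp} and \eqref{eq:dpsig} give $w^T\mu/\sigma=\rho+o_P(1)$. On $\{\rho>M\}$, outside an event of vanishing probability, we have $s_1\le s\sqrt\rho/2$ and hence $w^T\mu/\sigma\ge\sqrt M$. Letting $M\to\infty$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:thr}
Assume \textup{(G1)} to \textup{(G3)}, and put
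\[
\Delta_c=\tau\Bigl(\frac{\|\nu\|}N+\frac1{N^{3/2}}+\frac1{\sqrt{Nd}}\Bigr).
\]
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item We have $\eL\to0$ in probability if and only if $\Delta_*/\Delta_c\to\infty$.
\item If $\Delta_*/\Delta_c\to0$, then $\eL=2\Phi(-\|\nu\|/2)+o_P(1)$. This is the Bayes error of the spiked coordinates alone.
\item If $\nu=0$, $N^2/d\to\varsigma<\infty$ and $N\Delta_*/(\tau\sqrt k)\to t<\infty$, then $\eL$ converges in distribution to $2\Phi\bigl(-t/(2\sqrt{\chi_m^2+\varsigma})\bigr)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:rho}, the ratio $\|u\|/(\|\nu\|+N^{-1/2})$ and its reciprocal are $O_P(1)$. The same is then true of $\tau s/\Delta_c$, which gives (i) and (ii). For $\nu=0$, we have $N^2s^2/k=\|u\|^2/k+N^2\omega^2$ with $\|u\|^2/k\sim\chi^2_m$, which gives (iii).
\end{proof}

\section{Comparison of the classifiers}\label{sec:comp}

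\subsection{The SVM and the spike-corrected SVM}

Sample principal component directions, whether computed class by class or pooled, belong to the row space of $JX$. The next result shows that removing them can leave the SVM unchanged. Its first part is an instance of support vector proliferation \citep{hsu}.

\begin{proposition}\label{prop:svm}
Assume \textup{(G1)} to \textup{(G3)} and
\[
\Bigl(\|\nu\|^2+\frac Nd+\frac{N^2\Delta_*}{\tau d}\Bigr)\log N\to0 .
\]
With probability tending to one, the weight vector of the hard-margin SVM is a positive multiple of $\wD$. On the same event, it is unchanged if any subspace of the row space of $JX$ is first projected out of the data.
\end{proposition}

\begin{proof}
Let $c$ have the entries $1/n_1$ on the first class and $-1/n_2$ on the second. Then $\wD=X^T(c+a)$ with $a$ as in \eqref{eq:dp}. Rotating the columns of $JX$ in $V$ rotates $a$ and preserves the law of the data. So $a$ is rotation invariant in $V$, and
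\[
\max_p|a_p|=O_P(s_1\sqrt{\log N})=o_P(1/N).
\]
With probability tending to one, $c+a$ therefore has the signs of the labels. Its entries sum to zero, and $X\wD$ is constant on each class with gap $\|\wD\|^2$. These are the Karush--Kuhn--Tucker conditions for $2\wD/\|\wD\|^2$. Any projection $\hat P$ as in the statement fixes $\wD$, so the same conditions hold for $X\hat P$.
\end{proof}

\begin{remark}
If also $n_1=n_2$, the ordinary SVM is thus asymptotically optimal among all losses. The SC-SVM without sample splitting, which \citet{nak} recommends in practice, has the same direction when all estimated spikes are removed. For example, let $\nu=0$, $N=o(d^{1/3})$ and $\tau/\sqrt d\ll\Delta_*\ll\tau N^{-3/2}$. The signal condition (C3) of that paper holds, but the error of this SC-SVM tends to one for every intercept. The consistency theorem stated there for the split version therefore cannot extend to the unsplit version.
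\end{remark}

\subsection{A linear rule that no loss can imitate}

Choose $2m$ disjoint pairs from the first class and divide their differences by $\sqrt2$. Use these as the columns of two $d\times m$ matrices $A_1,A_2$, and define
\begin{equation}\label{eq:iv}
w=\hat\mu-A_1(A_2^TA_1)^{-1}A_2^T\hat\mu,\qquad b=-w^T(\bar x_1+\bar x_2)/2 .
\end{equation}
This is an instrumental-variable construction with the same aim as the rules of \citet{ay} and \citet{chang}.

\begin{proposition}\label{prop:out}
Assume \textup{(G1)} to \textup{(G3)}, $n_1=n_2$ and $\lambda_1\asymp\lambda_m\asymp\tau$. Put $a_N=\|\nu\|+N^{-1/2}$. If $\Delta_*\sqrt d/(\tau a_N)\to\infty$, the rule \eqref{eq:iv} is consistent.
\end{proposition}

\begin{proof}
The columns of $A_1,A_2$ are independent $N_d(0,\Sigma)$ vectors, independent of the sample means. Write $A_j=H\Lambda^{1/2}Z_j+\Xi_j$ with $H^T\Xi_j=0$. Since $\Xi_2^T\Xi_1=O_P(\omega)$, the matrix $A_2^TA_1=Z_2^T\Lambda Z_1+o_P(1)$ has an inverse of order $O_P(1)$. As $\omega=o(a_N)$, it follows that $t=(A_2^TA_1)^{-1}A_2^T\hat\mu=O_P(a_N)$.

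The non-spiked part of $w$ is $\hat\mu_*-\Xi_1t$, whose norm is $O_P(\sqrt{\Delta_*}+a_N)$. The identity $A_2^Tw=0$ gives
\[
Z_2^Tv=-\Xi_2^T\hat\mu_*+\Xi_2^T\Xi_1t=O_P\bigl(\omega(\sqrt{\Delta_*}+a_N)\bigr).
\]
Hence $\sigma$ and $w^T\mu-\Delta_*=v^T\nu+\mu_*^T\bar\xi-\mu_*^T\Xi_1t$ are both $O_P(\omega(\sqrt{\Delta_*}+a_N))=o_P(\Delta_*)$. Finally, $\bar x_1+\bar x_2$ is independent of $w$, so $b=-w^T(\mu_1+\mu_2)/2+O_P(\sigma/\sqrt N)$. Both error rates therefore tend to zero.
\end{proof}

For $N^2=o(d)$ we have $\Delta_c\asymp\tau a_N/N$, which exceeds $\tau a_N/\sqrt d$ by a diverging factor. In particular, if $\nu=0$ and
\[
\tau/\sqrt{Nd}\ \ll\ \Delta_*\ \ll\ \tau/N^{3/2},
\]
then $\eL\to1$, while the error of \eqref{eq:iv} tends to zero. The vector in \eqref{eq:iv} lies in the span of the differences of the observations. The obstruction is thus stronger than the restriction to this span given by the representer theorem.

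\section{Concluding remarks}\label{sec:concl}

We have shown that the failure of the SVM under a spiked model is shared by every criterion \eqref{eq:crit}. A symmetric loss cannot tell which member of a class receives which fitted value. The penalty therefore selects the cheapest assignment, and this assignment uses the spikes. In the Gaussian model, the best that remains possible asymptotically is to give all members of a class the same fitted value.

The following problems are not settled here.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Theorem~\ref{thm:main} assumes a common covariance matrix whose non-spiked part is isotropic. We do not know the optimal error for growing $N$ in the generality of Theorem~\ref{thm:fixed}.
\item Our results concern global minimizers with a free intercept and a Euclidean penalty. They do not cover local minimizers, early stopping or penalties that involve the coordinates.
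\item When $m$ is proportional to $N$, the head is no longer of bounded dimension, and the optimal loss may be different.
\end{enumerate}

\appendix
\section{Mathematical tools}\label{app}

We use the following theorem of \citet{gordon}. Let $(A_{ij})$ and $(B_{ij})$ be finite centred Gaussian arrays. Suppose that $EA_{ij}A_{i'j'}\ge EB_{ij}B_{i'j'}$ for all indices, with equality when $i=i'$. Then, for all constants $t_{ij}$,
\[
P\{\min_i\max_j(A_{ij}-t_{ij})\ge0\}\ge P\{\min_i\max_j(B_{ij}-t_{ij})\ge0\}.
\]

\begin{lemma}\label{lem:gordon}
Let $\Gamma_0\in\R^{n\times d}$, $h\in\R^n$ and $\zeta\in\R^d$ have independent standard normal entries. For every closed set $\cS\subset\{x\in\R^d:\|x\|=1\}\times\R^n$,
\[
P\{\Gamma_0x=g\text{ for some }(x,g)\in\cS\}
\le2P\{\|g-h\|\le\zeta^Tx\text{ for some }(x,g)\in\cS\}.
\]
\end{lemma}

\begin{proof}
By monotone convergence we may take $\cS$ compact. Let $z$ be a further independent standard normal variable. Index the processes $y^T\Gamma_0x+z$ and $y^Th-\zeta^Tx$ by $i=(x,g)\in\cS$ and by unit vectors $j=y$. The difference of their covariances is $(1-x^Tx')(1-y^Ty')\ge0$, and it vanishes when $x=x'$. Apply Gordon's theorem on finite nets with thresholds $y^Tg+t$, for arbitrary $t$, and refine the nets. This shows that $\min_\cS\|\Gamma_0x-g\|+z$ stochastically dominates $\min_\cS(\|h-g\|-\zeta^Tx)$. The first variable is nonpositive whenever $z\le0$ and $\Gamma_0x=g$ has a solution in $\cS$. Since $P(z\le0)=1/2$, the result follows.
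\end{proof}

\end{document}
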